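\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cV{\mathcal{V}}
\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Alternating Minimization for Non-convex Inf-Projection Problems\\ Has Smoothed Complexity Exponents $1$, $1/2$ and $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations alternating minimization needs on a non-convex inf-projection problem whose coupling is perturbed by small Gaussian noise. For convex components and linear coupling, this method is the difference of convex algorithm (DCA). Let $n$ be the number of variables, and let $j\in\{0,1,2\}$ be the number of blocks that range over $0/1$ vectors. Without noise, the iteration count can be exponential for every $j$. We prove that with inverse-polynomial noise, the iteration count from the worst starting point is $2^{\widetilde\Theta(n^{1/(1+j)})}$. In particular, DCA does not have polynomial smoothed complexity in general, but on every pair of $0/1$ polytopes it reaches an exact local minimizer within $2^{\widetilde O(n^{1/3})}$ iterations. The upper bounds for $j\ge1$ need no convexity, no smoothness and no further structure of the feasible sets. The exponent $1/3$ comes from a multi-scale argument that controls exact minimization over exponentially many candidates.
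\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about inf-projection problems
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \min_{y\in Y}\ \bar f(x,y):=g(x)+h(y)-\langle y,\ell(x)\rangle ,
\end{equation}
where $X\subseteq[0,1]^d$, $Y\subseteq[0,1]^m$ and $n=d+m$. Yan et al.~\cite{yan} proposed this family as a common form for difference of convex (DC) and bi-convex problems. For $p$-uniformly convex $h$, they gave stochastic methods that find a (nearly) $\epsilon$-stationary point of the projected objective with $O(\epsilon^{-4(p-1)})$ samples. They also pointed out that the most natural method, which minimizes over $y$ and $x$ in turn, is hard to analyze because the projected objective is neither smooth nor convex. That method is our subject. It is standard in both subfamilies of~\eqref{eq:problem}.

\begin{table}[t]
\centering
\caption{Iterations of alternating minimization from the worst starting point, maximized over instances with polynomially bounded parameters. The noise level is $\sigma=n^{-6}$, and $\widetilde O$ hides powers of $\log n$. The first row stops at accuracy $2^{-n}$, and the other rows stop exactly.}\label{tab:main}
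\medskip
\begin{tabular}{l|l|l|l}
\toprule
Binary blocks & No noise & Smoothed upper bound & Smoothed lower bound\\
\midrule
none & $2^{\Omega(n)}$ & $2^{\widetilde O(n)}$ (Theorem~\ref{thm:zero}) & $2^{\Omega(n)}$ (Theorem~\ref{thm:lower})\\
one & $2^{\Theta(n)}$ & $2^{O(n^{1/2})}$ (Theorem~\ref{thm:one}) & $2^{\Omega(n^{1/2})}$ (Theorem~\ref{thm:lower})\\
two & $2^{\Theta(n)}$ & $2^{\widetilde O(n^{1/3})}$ (Theorem~\ref{thm:two}) & $2^{\Omega(n^{1/3})}$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf DC functions.} If $g$ and $h$ are convex and $\ell$ is affine, the projected objective is the DC function $g-h^*\circ\ell$, and alternating minimization is DCA. Its worst-case rates are sublinear~\cite{abbas,gratton}. For polyhedral components it terminates finitely, because no piece is visited twice~\cite{pham}. This argument gives only an exponential bound, although DCA is often observed to stop quickly.

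\medskip\noindent{\bf Bi-convex functions.} Here the method is called alternate convex search~\cite{gorski}, or mountain climbing for bilinear programs~\cite{konno}. Often a block is \emph{binary}, meaning that it ranges over a set of $0/1$ vectors. Self-paced learning~\cite{kumar}, the motivating bi-convex example in~\cite{yan}, has one binary block. Bilinear assignment~\cite{custic} and submatrix search~\cite{shabalin} have two. Guarantees based on uniform convexity do not cover these problems.

\medskip\noindent{\bf Smoothed analysis.} Spielman and Teng~\cite{st} proposed measuring running time after a small random perturbation of an arbitrary instance. For local search one takes the worst starting point after the perturbation. In this sense the $k$-means method is polynomial~\cite{amr}. The FLIP method for Max-Cut is polynomial on complete graphs~\cite{angel} and quasi-polynomial on all graphs~\cite{er,chen}, and a framework for other structured neighborhoods is given in~\cite{ggm}. In the other direction, Michel and Scott~\cite{ms} showed that 3-FLIP with an adversarial pivot rule can take $2^{\Omega(\sqrt n)}$ steps. The upper bounds use the geometry of one objective, or the fact that each move has few possible forms. Neither is available in~\eqref{eq:problem}, where one update can jump to any point of an arbitrary set.

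\medskip
We ask how much a perturbation speeds up alternating minimization on the whole class~\eqref{eq:problem}. {\bf Our contributions}, collected in Table~\ref{tab:main}, answer this up to logarithmic factors in the exponent.
\begin{itemize}
\item For arbitrary $g$ and $h$ and smooth $\ell$, the dependence on the accuracy becomes $\log(1/\epsilon)$, with a factor exponential in the dimension. If $Y$ is binary, the method stops exactly after $2^{O(\sqrt m)}$ iterations, up to polynomial factors (Section~\ref{sec:one}).
\item If both blocks are binary, it stops after $2^{\widetilde O(n^{1/3})}$ iterations. This is our main result. The dimension in the exponent can be replaced by $\log(|X|+|Y|)$ (Section~\ref{sec:two}).
\item All three exponents are attained by polyhedral DC programs with linear $\ell$, even though every entry of the coupling matrix is perturbed (Section~\ref{sec:lower}).
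\end{itemize}
We know of no earlier subexponential smoothed bound for this class, and no superpolynomial one under a full perturbation of the coupling.

Several ideas are borrowed. Bounding the probability of a slow run through the rank of its improvements is the method of~\cite{er,angel}. Lemma~\ref{lem:ties} is a higher-order version of the isolation lemmas in~\cite{bv,rt}. Reconstructing solutions from a short certificate without looking at part of the noise follows~\cite{mo}. Using frozen bits to cancel noise to high precision is an idea of~\cite{ms}, where it is done with subset sums. The main new ingredient is the multi-scale argument of Section~\ref{sec:two}.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute entries of a vector or matrix. Matrices carry the Frobenius inner product. The sets $X$ and $Y$ are regarded as disjoint. ``With high probability'' means with probability $1-O(1/n)$, where the constant is absolute.

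\begin{assumption}\label{ass}
Throughout the paper:\\
(i) $X$ and $Y$ are nonempty and compact, $g$ and $h$ are finite and lower-semicontinuous on them, and $\ell$ is continuous;\\
(ii) $\sup\bar f-\inf\bar f\le M$ on $X\times Y$, where $M\ge1$;\\
(iii) the algorithm is run on
\[
f(x,y)=\bar f(x,y)-y^\top Ax-\langle b,y\rangle-\langle c,x\rangle ,
\]
where the entries of $A,b,c$ are independent $N(0,\sigma^2)$ variables and $0<\sigma\le1$.
\end{assumption}

Put $F(x)=\min_{y\in Y}f(x,y)$. For $x\in X$, the best response $\BR(x)$ is the lexicographically first minimizer of $f(x,\cdot)$ over $Y$. For $y\in Y$, define $\BR(y)\in X$ in the same way. Suppose that $X,Y$ are finite and $\ell$ is affine. Replacing $g,h$ by their convex envelopes on the convex hulls of $X,Y$ then changes no best response. So in this case Algorithm~\ref{alg:am} is DCA on a polyhedral DC program.

\begin{algorithm}[h]
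\caption{Alternating minimization}\label{alg:am}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $v_0\in X\cup Y$ and $\epsilon\ge0$
\FOR{$t=0,1,2,\ldots$}
\STATE $v_{t+1}=\BR(v_t)$
\STATE Let $e_t\in X\times Y$ be the pair formed by $v_t$ and $v_{t+1}$, and let $f_t=f(e_t)$
\STATE If $t\ge1$ and $f_{t-1}-f_t\le\epsilon$, \textbf{output} $e_{t-1}$ and stop
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{defi}
A \emph{run} is a sequence with $v_{t+1}=\BR(v_t)$. Let $T_\epsilon$ be the supremum of all $T$ such that some run has $f_{t-1}-f_t>\epsilon$ for $t=1,\ldots,T$. A run is \emph{$(N,\delta)$-slow} if $f_0>f_1>\cdots>f_N\ge f_0-\delta$.
\end{defi}

Since $f_t$ is a function of $v_t$, the points $v_0,\ldots,v_N$ of a slow run are distinct. Let $\cE$ be the event that all entries of $A,b,c$ are at most $\sigma n$ in absolute value. It holds with high probability, and it implies
\begin{equation}\label{eq:noise}
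\|A\|_1+\|b\|_1+\|c\|_1\le\sigma n^3,\qquad \sup f-\inf f\le M+n^3 .
\end{equation}
Every tail of a run is a run. Cutting a run into pieces of length $N$ therefore shows that, on $\cE$,
\begin{equation}\label{eq:window}
\text{no run is $(N,\delta)$-slow}\quad\Longrightarrow\quad T_0\le N\Big(1+\frac{M+n^3}{\delta}\Big).
\end{equation}
The next lemma transfers exact termination to the projected objective.

\begin{lem}\label{lem:local}
Let $Y$ be finite. Almost surely, for every $v_0\in Y$, Algorithm~\ref{alg:am} with $\epsilon=0$ outputs a pair $(x,y)$ in which $x$ is a local minimizer of $F$ on $X$.
\end{lem}

We use three standard facts.
\begin{itemize}
\item[(F1)] An affine space of dimension $a$ contains at most $2^a$ binary vectors.
\item[(F2)] For $S\subseteq\{0,1\}^m$, let $\vc(S)$ be the largest size of a coordinate set $I$ that is \emph{shattered}, i.e., $\{y_I:y\in S\}=\{0,1\}^I$. If $\vc(S)<s$, then $|S|\le\sum_{k<s}\binom mk\le n^s$ (the Sauer--Shelah lemma~\cite{sauer}).
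\item[(F3)] Let $G$ be a standard Gaussian matrix, and observe $\langle G,D\rangle$ for matrices $D$ chosen adaptively from a finite set. Given the observations, $G$ is a known element of the span of these matrices plus a standard Gaussian on its orthogonal complement. This follows by induction from rotation invariance, as in~\cite{bolt}.
\end{itemize}

\section{Upper Bounds for At Most One Binary Block}\label{sec:one}
Without a binary block, the method need not terminate exactly. The perturbation still limits the number of iterations spent at each scale of progress.

\begin{thm}\label{thm:zero}
Suppose that $(x,y)\mapsto\langle y,\ell(x)\rangle$ is differentiable on $[0,1]^n$, and that its gradient is $L$-Lipschitz and has norm at most $L$. For each $\epsilon\in(0,1)$, with high probability,
\[
T_\epsilon\le M+\Big(\frac{L+n}{\sigma}\Big)^{O(n)}\log\frac2\epsilon .
\]
\end{thm}

If $Y$ is binary, then $2^k$ distinct iterates span $k$ dimensions by (F1). A slow run thus imposes $k$ independent linear conditions on $b$. The iterates behind these conditions can be recovered from the starting point, $k$ coordinates and $2k^2$ bits. This gives the following bound.

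\begin{thm}\label{thm:one}
Let $Y\subseteq\{0,1\}^m$, and let $k\ge1$ be an integer with $|Y|\le2^{k^2}$. With high probability,
\[
T_0=O\big(M\sigma^{-1}n^5\,16^k\big).
\]
The same holds with $X$ in place of $Y$.
\end{thm}

\section{Upper Bound for Two Binary Blocks}\label{sec:two}
In this section $X\subseteq\{0,1\}^d$ and $Y\subseteq\{0,1\}^m$. Let $r$ be the least positive integer with $|X|+|Y|\le2^{r^3}$, so that $r\le\lceil n^{1/3}\rceil$.

A slow run of length $2^{O(r)}$ imposes about $r^2$ independent conditions on $A$. If $\log(1/\delta)$ is about $r$, these conditions are unlikely enough to pay for $2^{r^3}$ starting points. The difficulty is that they are not known in advance, and a union bound over all possible best responses costs far too much.

We therefore examine the set of nearly optimal responses to each iterate. If it is small, the best response is cheap to describe. If it is large, this is itself an unlikely event, but for a coarser part of the noise. We use $O(\log(2r))$ scales and halve the threshold for ``large'' from each scale to the next.

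Three lemmas prepare the argument. The first says that nearly optimal sets are rarely large, even when the noise in a few directions is already known.

\begin{lem}\label{lem:ties}
Let $\psi:Y\to\R$, let $\eta,\tau>0$, and let $s\ge1$ be an integer. Let $W\subseteq\R^m$ be a subspace of dimension at most $s/2$, and let $\zeta$ be a standard Gaussian on $W^\perp$. The set $S$ of $\eta$-minimizers of $\psi(y)-\tau\langle\zeta,y\rangle$ over $Y$ satisfies
\[
\Pr[\vc(S)\ge s]\le(12n^3\eta/\tau)^{s/2}.
\]
\end{lem}

For subspaces $U\subseteq\R^d$ and $W\subseteq\R^m$, put
\[
\cB(U,W)=\spn\{yx^\top: x\in\R^d,\ y\in\R^m,\ x\in U\text{ or }y\in W\}.
\]
These are the linear forms in $A$ that are determined by $Au$ for $u\in U$ and by $A^\top w$ for $w\in W$. The second lemma is a quadratic analogue of (F1).

\begin{lem}\label{lem:rank}
Let $\dim U+\dim W\le\rho$, and let $V$ be a space of $m\times d$ matrices of dimension at most $k$. Let $(x_t,y_t)_{t\in T}$ be pairs of binary vectors with distinct $x_t$, distinct $y_t$, and $y_tx_t^\top\in\cB(U,W)+V$. Then $|T|\le4n^2\,2^{\rho+2\sqrt k}$.
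\end{lem}

The third lemma shows that independent integer conditions cannot be nearly dependent on average, even if other forms are revealed between them.

\begin{lem}\label{lem:det}
Let $\cB_1\subseteq\cdots\subseteq\cB_K$ be subspaces of $\R^p$, and let $P_k$ be the orthogonal projector onto $\cB_k^\perp$. Suppose that $q_kP_k$ is an integer matrix for some integer $1\le q_k\le q$. Let $D_1,\ldots,D_K\in\Z^p$ satisfy
\[
a_k:=\dist\big(D_k,\ \cB_k+\spn(D_1,\ldots,D_{k-1})\big)>0\qquad\text{for all }k.
\]
Then $a_1\cdots a_K\ge q^{-K}$.
\end{lem}

\noindent{\bf Scales.} Set
\begin{gather*}
J=1+\lceil2\log_2r\rceil,\qquad \rho=Jr,\qquad \lambda=n^{-125\rho},\qquad \mu=4n^22^{\rho+4r},\qquad N=2\mu+1,\\
\eta_i=\sigma\lambda^i,\qquad s_i=2\rho\,2^{J-i}\quad(0\le i\le J),\qquad \delta=\lambda\eta_J .
\end{gather*}
Note that $J\le2r$, so $\rho\le2r^2$. For $x\in X$, let $S_\eta(x)$ be the set of $\eta$-minimizers of $f(x,\cdot)$, and define $S_\eta(y)$ symmetrically. A point $v$ is \emph{$i$-heavy} if $\vc(S_{\eta_i}(v))\ge s_i$. No point is $0$-heavy, because $s_0>r^3$. A point is \emph{heavy} if it is $i$-heavy for some $i$, and its \emph{type} is the least such $i$. All other points are \emph{light}.

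\medskip\noindent{\bf Scanning a slow run.} Given an $(N,\delta)$-slow run, write $Z_t=yx^\top$ for $e_t=(x,y)$. We maintain subspaces $U,W$, initially zero, and a list $\mathcal D$ of matrices, initially empty. Let $\cV=\cB(U,W)+\spn\mathcal D$. At each time $t=0,\ldots,N$ we take at most one of two actions.
\begin{itemize}
\item If $v_t$ is heavy and lies outside the subspace of its block ($U$ for $X$, and $W$ for $Y$), we add $v_t$ to that subspace. This is an \emph{opening}, and it has the type of $v_t$.
\item Otherwise, if $Z_t-Z_0\notin\cV$, we append $Z_t-Z_0$ to $\mathcal D$. This is a \emph{recording}.
\end{itemize}
The scan stops with \emph{outcome} $i\in\{1,\ldots,J\}$ at the $r$-th opening of type $i$, or with outcome $J+1$ at the $r^2$-th recording, whichever comes first. It makes at most $\rho$ openings. An opening at time $t\ge1$ puts $Z_t-Z_{t-1}$ into $\cB(U,W)$. Hence, after time $t$,
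\begin{equation}\label{eq:inv}
Z_0,\ldots,Z_t\in Z_0+\cV,\qquad\text{and each of }v_0,\ldots,v_t\text{ is light or lies in its subspace.}
\end{equation}

Let $\mathcal G$ be the bipartite graph on $X\cup Y$ whose edges are the pairs with $yx^\top\in Z_0+\cV$. By Lemma~\ref{lem:rank} with $k=r^2+1\le4r^2$, this graph never has a matching of more than $\mu$ edges. The pairs $e_0,e_2,\ldots,e_{2\mu}$ are disjoint, so they cannot all be edges of $\mathcal G$. Thus the scan of every slow run has an outcome. Each outcome is unlikely.

\begin{prop}\label{prop:outcome}
For each $i\in\{1,\ldots,J+1\}$, the probability that some $(N,\delta)$-slow run has outcome $i$ is $O(n^{-3})$.
\end{prop}

By a union bound over $i$, with high probability no run is $(N,\delta)$-slow. We have $N=n^{O(\rho)}$ and $\delta=\sigma n^{-125Jr(J+1)}$, so~\eqref{eq:window} gives the main result.

\begin{thm}\label{thm:two}
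If both blocks are binary, then with high probability
\[
T_0\le\frac M\sigma\,n^{O(r\log^2(2r))}\le\frac M\sigma\,2^{O(n^{1/3}\log^3n)} .
\]
\end{thm}

\noindent{\bf Remark:} Theorems~\ref{thm:one} and~\ref{thm:two} do not use the form of $\bar f$. For binary $Y$, Theorem~\ref{thm:one} uses only the randomness of $b$, so it also holds if $A=0$ and $c=0$. Theorem~\ref{thm:two} uses only the randomness of $A$, so it also holds if $b=0$ and $c=0$.

\section{Matching Lower Bounds}\label{sec:lower}
The hard instances split each block into a binary \emph{memory} and a small \emph{active part}. The memory never changes during a run. It stores a guess of the noise that acts on the active parts, and $g$ and $h$ cancel the guessed noise. If the guess is accurate, the active parts travel along a path of the following kind.

\begin{defi}
Let $\Xi\subseteq[0,1]^p$ and $\Omega\subseteq[0,1]^q$ be finite sets, regarded as disjoint, and let $B\in\R^{q\times p}$. A \emph{flat path with slack $\gamma$} for $B$ is an ordering $w_0,w_1,\ldots$ of $\Xi\cup\Omega$ that alternates between the two sets, together with a function $\pi:\Xi\cup\Omega\to\R$, such that
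\[
\pi(\xi)+\pi(\omega)-\omega^\top B\xi
\]
is zero if $\xi$ and $\omega$ are consecutive, and is at least $\gamma$ otherwise.
\end{defi}

From now on, $r$ is a free integer parameter with $1\le r\le n/4$. Put $\sigma=n^{-6}$, $\Delta=\sigma2^{-4r}$ and $\gamma=\sigma2^{-5r}$. Let $Q=\{t2^{-r}:t=1,\ldots,2^r\}$.

Define paths $\mathcal P_k$ in $\{0,1\}^{2k}$ recursively. The path $\mathcal P_0$ consists of the empty string. The path $\mathcal P_{k+1}$ first traverses $\mathcal P_k$ with $00$ appended. It then visits the last vertex of $\mathcal P_k$ with $01$ appended, and finally traverses $\mathcal P_k$ backwards with $11$ appended. So $\mathcal P_r$ has $2^{r+1}-1$ vertices. For $j$ binary blocks we use the following active parts and unperturbed couplings $\bar B$.
\begin{center}
\begin{tabular}{c|c|l|l|l}
$j$ & $(p,q)$ & $\Xi$ & $\Omega$ & $\bar B$\\\hline
$0$ & $(1,1)$ & $Q$ & $Q$ & $0$\\
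$1$ & $(1,r)$ & $Q$ & $\{0,1\}^r$ & $0$\\
$2$ & $(2r,2r)$ & even-weight vertices of $\mathcal P_r$ & odd-weight vertices of $\mathcal P_r$ & $n^{-2}I$
\end{tabular}
\end{center}
Call $B$ \emph{admissible} if $\|B-\bar B\|_1\le n^{-3}$ and, when $j\le1$, the numbers $\omega^\top B$ for $\omega\in\Omega$ are pairwise at least $\Delta$ apart.

\begin{lem}\label{lem:flat}
For large $n$, every admissible $B$ has a flat path with slack $\gamma$ and $|\pi|\le1/n$.
\end{lem}

Subtracting a small multiple of $t$ from $\pi(w_t)$ makes the algorithm follow the whole path. With $j=2$, $r=\lfloor n/4\rfloor$ and no memory, this gives the noiseless lower bound $2^{\Omega(n)}$ in Table~\ref{tab:main}. With noise, the memory must guess $pq+p+q=O(r^j)$ numbers to $O(r)$ bits each. This is the source of the relation $n\approx r^{1+j}$.

\begin{thm}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For each $j\in\{0,1,2\}$ and all large $n$, there is an instance with finite $X$ and $Y$, $j$ binary blocks, linear $\ell$, and $M,L\le n$, such that for $\sigma=n^{-6}$, with high probability,
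\[
T_0\ge T_{2^{-n}}\ge2^{\lfloor c_0n^{1/(1+j)}\rfloor}.
\]
\end{thm}

\begin{cor}
For $\sigma=n^{-6}$, $\epsilon=2^{-n}$ and polynomially bounded $M$ and $L$, the smoothed complexity of alternating minimization with $j$ binary blocks is $2^{\widetilde\Theta(n^{1/(1+j)})}$.
\end{cor}

\noindent{\bf Remark:} In these instances, a non-binary block has only one non-binary coordinate. A single such coordinate is therefore enough to change the exponent.

\section{Application for Bilinear Combinatorial Problems}\label{sec:app}
Theorem~\ref{thm:two} depends mainly on the number of feasible solutions. We give two examples with costs in $[-1,1]$, each perturbed by independent $N(0,\sigma^2)$ noise. The bounds hold with high probability for all starting points simultaneously.

In the bilinear assignment problem~\cite{custic}, $X$ and $Y$ are the $k\times k$ permutation matrices, and each iteration solves a linear assignment problem. Counting solutions gives at most $2\cdot k!$ iterations. Here $n=2k^2$ and $r=O((k\log k)^{1/3})$, so Theorem~\ref{thm:two} gives $\sigma^{-1}2^{\widetilde O(k^{1/3})}$. The same bound holds if either block consists of the spanning trees or the simple paths of a graph on $k$ vertices.

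In the search for a $k\times k$ submatrix with large sum~\cite{shabalin}, one alternately chooses the best $k$ rows and the best $k$ columns. Counting solutions gives $n^{O(k)}$ iterations. Theorem~\ref{thm:two} gives $\sigma^{-1}2^{\widetilde O(k^{1/3})}$, and this remains true under arbitrary restrictions on the allowed row sets and column sets.

\section{Conclusion}
We have determined the smoothed complexity of alternating minimization for inf-projection problems, up to logarithmic factors in the exponent. The exponent is $1$, $1/2$ or $1/3$ according to the number of binary blocks. Our bounds count exact block minimizations and hold with high probability. As is usual for local search, the starting point in the lower bounds may depend on the noise. We have not determined the complexity from a starting point fixed before the noise is drawn, or whether the logarithms in Theorem~\ref{thm:two} are necessary.

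\appendix

\section{Proofs in Sections~\ref{sec:pre} and~\ref{sec:one}}

\subsection{Proof of Lemma~\ref{lem:local}}
The finitely many points $\BR(y')$, $y'\in Y$, do not depend on $b$. Hence, almost surely, each function $f(\BR(y'),\cdot)$ has a unique minimizer. The algorithm terminates because $Y$ is finite. Its output $(x,y)$ is optimal in each block, and $x=\BR(y')$ for some $y'$ because the run starts in $Y$. So $y$ is the unique minimizer of $f(x,\cdot)$. By the continuity of $\ell$, it remains the minimizer at all $x'\in X$ near $x$. For these points, $F(x')=f(x',y)\ge f(x,y)=F(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}
Condition on a matrix $A$ whose entries are at most $n$ in absolute value. Write $w=(x,y)$, $\beta=(c,b)$ and $\Lambda=L+n^3$, and put
\[
\varphi(w)=g(x)+h(y)+\tfrac\Lambda2\|w\|^2,\qquad \Psi(w)=\langle y,\ell(x)+Ax\rangle+\tfrac\Lambda2\|w\|^2 .
\]
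Then $f=\varphi-\Psi-\langle\beta,\cdot\rangle$. On $[0,1]^n$, the function $\Psi$ is convex and $2\Lambda$-smooth, and $\|\nabla\Psi\|_\infty\le2\Lambda$.

Fix $\alpha\in(0,1]$. Let $\mathcal S$ be the deterministic set of pairs $(w,u)\in(X\times Y)\times\R^n$ such that
\begin{equation}\label{eq:subgrad}
\varphi(w')\ge\varphi(w)+\langle u,w'-w\rangle-\alpha\qquad\text{for all }w'\in X\times Y .
\end{equation}
Suppose that $f_{t-1}-f_t\le\alpha$ in some run. Then $w=e_{t-1}$ is optimal in one block and $\alpha$-optimal in the other. In each of these two inequalities, bound $\Psi$ below by its linearization at $w$, and add the results. Since $\varphi$ is separable in $x$ and $y$, we obtain $(w,u)\in\mathcal S$ with $u=\nabla\Psi(w)+\beta$. On $\cE$ we also have $\|w+u\|_\infty\le3\Lambda$.

Cover $[-3\Lambda,3\Lambda]^n$ by at most $(7\Lambda\sqrt{n/\alpha})^n$ cubes of diameter $\sqrt\alpha$, and group the elements of $\mathcal S$ by the cube containing $w+u$. Two elements of $\mathcal S$ satisfy $\langle u-u',w-w'\rangle\ge-2\alpha$ by~\eqref{eq:subgrad}. If they are in the same group, it follows that
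\begin{equation}\label{eq:close}
\|w-w'\|^2+\|u-u'\|^2\le5\alpha .
\end{equation}
Fix a representative $(w^0,u^0)$ of each nonempty group. If an iterate as above falls into this group, then~\eqref{eq:close} gives
\[
\|\beta-u^0+\nabla\Psi(w^0)\|\le(1+2\Lambda)\sqrt{5\alpha}\le7\Lambda\sqrt\alpha .
\]
This event has probability at most $(6\Lambda\sqrt\alpha/\sigma)^n$. The expected number of groups for which it occurs is thus at most $(42\Lambda^2\sqrt n/\sigma)^n$.

For two such iterates $w,w'$ in the same group, \eqref{eq:subgrad} and~\eqref{eq:close} give
\[
f(w)-f(w')\le\alpha+\Psi(w')-\Psi(w)-\langle\nabla\Psi(w),w'-w\rangle\le(1+5\Lambda)\alpha .
\]
So, in any run, each group accounts for at most $3+10\Lambda$ steps with decrease in $(\alpha/2,\alpha]$. By~\eqref{eq:noise}, at most $M+n^3$ steps have decrease above $1$. Summing over the values $\alpha=1,\frac12,\frac14,\ldots$ that exceed $\epsilon$ and applying Markov's inequality proves the theorem. \qed

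\subsection{Proof of Theorem~\ref{thm:one}}
Condition on $A$ and $c$. For $y\in Y$, the point $\BR(y)$ does not depend on $b$. Hence $f(\BR(y),y)=\phi(y)-\langle b,y\rangle$ for a fixed function $\phi$.

Let $N=2^{k+1}$ and $\delta=\sigma8^{-k}n^{-2}$. An $(N,\delta)$-slow run visits at least $2^k$ distinct points of $Y$ by time $N$. By (F1), they have affine dimension at least $k$. Let $u_0$ be the first of them. For $1\le i\le k$, let $u_i$ be the first one outside the affine hull of $u_0,\ldots,u_{i-1}$. Let $u_i^-$ be the point of $Y$ visited just before $u_i$, which lies in that hull. Choose a set $I$ of $k$ coordinates on which the vectors $u_i-u_0$ are linearly independent. The \emph{certificate} of the run consists of $u_0$, $I$, and the patterns $(u_i^-)_I$ and $(u_i)_I$ for $1\le i\le k$. There are at most $2^{k^2}n^k4^{k^2}$ certificates.

Fix a certificate and condition on the coordinates of $b$ outside $I$. This determines the points $u_i$ inductively. First, $u_i^-$ is the unique point of the affine hull of $u_0,\ldots,u_{i-1}$ with the given pattern. Second, $u_i$ is the lexicographically first minimizer of $f(\BR(u_i^-),\cdot)$ among the points of $Y$ with the given pattern, and this minimizer does not depend on $b_I$.

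Slowness now forces each of the $k$ numbers $\langle b_I,(u_i-u_0)_I\rangle$ into a determined interval of length $\delta$. The matrix of these forms is integral and nonsingular, so $b_I$ lies in a set of volume at most $\delta^k$. This has probability at most $(\delta/\sigma)^k$. A slow run therefore exists with probability at most $(8^kn\delta/\sigma)^k\le1/n$, and~\eqref{eq:window} gives the bound. For binary $X$, exchange the blocks and use $c$. \qed

\section{Proofs in Section~\ref{sec:two}}

\subsection{Proof of Lemma~\ref{lem:ties}}
We may assume $\eta\le\tau$. Let $\zeta'$ be an independent standard Gaussian on $W$, so that $z=\zeta+\zeta'$ is a standard Gaussian on $\R^m$. Let $S'$ be the set of $2\eta$-minimizers of $\psi(y)-\tau\langle z,y\rangle$.

Fix a set $I$ of $s$ coordinates that is shattered by $Y$, and condition on $z_{I^c}$. For $u\in\{0,1\}^I$, put
\[
\psi_u=\min\{\psi(y)-\tau\langle z_{I^c},y_{I^c}\rangle:\ y\in Y,\ y_I=u\}.
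\]
Let $\mathbf 1_i$ be the $i$-th unit vector. If $S'$ shatters $I$, then $|\psi_{\mathbf 1_i}-\tau z_i-\psi_0|\le2\eta$ for every $i\in I$. These $s$ events are conditionally independent, and each has probability at most $2\eta/\tau$. A union bound over $I$ gives
\[
\Pr[\vc(S')\ge s]\le(2n\eta/\tau)^s .
\]

If $\|\zeta'\|_1\le\eta/\tau$, then $S\subseteq S'$. This norm bound holds whenever all coordinates of $\zeta'$ in an orthonormal basis of $W$ are at most $\eta/(n\tau)$ in absolute value. That event is independent of $S$ and has probability at least $(\eta/(3n\tau))^{s/2}$. Therefore
\[
\Pr[\vc(S)\ge s]\le(2n\eta/\tau)^s(3n\tau/\eta)^{s/2}=(12n^3\eta/\tau)^{s/2}.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
We may assume $|T|>4n^22^\rho$. Consider the following spaces of functions on $T$:
\[
\cX=\{t\mapsto\langle u,x_t\rangle:u\in U^\perp\},\qquad \cY=\{t\mapsto\langle w,y_t\rangle:w\in W^\perp\}.
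\]
For $T'\subseteq T$, let $D(T')$ be the dimension of the span of all products of a function in $\cX$ and a function in $\cY$, restricted to $T'$. Such a product equals $\langle wu^\top,y_tx_t^\top\rangle$, and $wu^\top$ is orthogonal to $\cB(U,W)$. Hence $D(T')\le k$.

\medskip\noindent\emph{Step 1: a large subset on which $\cX$ and $\cY$ contain the constants and all coordinates.}
Choose a set $I$ of $\dim U$ coordinates such that restriction to $I$ is a bijection from $U$ to $\R^I$. For each $i\notin I$, the space $U^\perp$ contains the $i$-th unit vector minus a vector supported on $I$. Choose $I'$ for $W$ in the same way. Pass to a subset of size at least $2^{-\rho}|T|$ on which $(x_t)_I$ and $(y_t)_{I'}$ are constant. On this subset, for each $i\notin I$, the space $\cX$ contains a function $\phi_i(t)=(x_t)_i+\kappa_i$ with $\kappa_i$ constant.

If some $\kappa_i\notin\{0,-1\}$, let $\phi=\phi_i$. Otherwise each $\phi_i$ is everywhere nonnegative or everywhere nonpositive, and we let $\phi=\sum_{i\notin I}|\phi_i|$. In both cases $\phi\in\cX$. It vanishes at no more than one point and takes at most $n$ nonzero values. Passing to its largest nonzero level set loses a factor of at most $2n$. On that set, $\cX$ contains the constants and hence all coordinates of $x_t$. Repeat this for $\cY$. We obtain a subset $T^*$ with
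\[
|T^*|\ge2^{-\rho}|T|/(4n^2).
\]

\noindent\emph{Step 2: $D(T')\ge\frac14\log_2^2|T'|$ for every nonempty $T'\subseteq T^*$.}
We use induction on $a=|T'|$, and the case $a=1$ is trivial. If $a\ge2$, some coordinate of $x_t$ splits $T'$ into two nonempty parts. Let $P$ be the smaller part, and let $p=|P|\le a/2$. On $T'$, the indicator of $P$ belongs to $\cX$. Its products with $\cY$ vanish on $T'\setminus P$. The $y_t$ are distinct, so by (F1) these products span a space of dimension at least $1+\log_2p$. Thus
\[
D(T')\ge D(T'\setminus P)+\log_2(2p).
\]
On the other hand, $-\log_2(1-z)\le2z$ for $z\in[0,\frac12]$, so
\[
\tfrac14\big(\log_2^2a-\log_2^2(a-p)\big)\le\tfrac12\log_2a\cdot\log_2\frac a{a-p}\le\frac pa\log_2a\le\log_2(2p).
\]
The last step uses $\log_2a\le\log_2(2p)\log_2(a/p)\le(a/p)\log_2(2p)$. This completes the induction.

It follows that $|T^*|\le2^{2\sqrt k}$, which proves the lemma. \qed

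\subsection{Proof of Lemma~\ref{lem:det}}
The argument is a form of the classical submodularity of lattice covolumes~\cite{stuhler}. For a lattice $\Gamma$, let $\vol\Gamma$ be its covolume in its span. Put $\Phi(\Gamma)=q^{\operatorname{rank}\Gamma}\vol\Gamma$, with $\Phi(\{0\})=1$. Independent integer vectors have Gram determinant at least $1$. So every sublattice of $q_k^{-1}\Z^p$ has $\Phi\ge1$.

Let $\Gamma_0=\{0\}$, and let $\Gamma_k\subseteq q_k^{-1}\Z^p$ be generated by $P_kD_1,\ldots,P_kD_k$. The subspaces are nested, so $P_k\Gamma_{k-1}$ is generated by $P_kD_1,\ldots,P_kD_{k-1}$. The vector $P_kD_k$ is at distance $a_k>0$ from their span. Hence
\[
\Phi(\Gamma_k)=qa_k\,\Phi(P_k\Gamma_{k-1}).
\]

Let $\Gamma'=\Gamma_{k-1}\cap\ker P_k$. A basis of $\Gamma'$, together with preimages of a basis of $P_k\Gamma_{k-1}$, is a basis of $\Gamma_{k-1}$. So $\vol\Gamma_{k-1}$ equals $\vol\Gamma'$ times the volume spanned by the projections of these preimages onto $(\spn\Gamma')^\perp$. The contraction $P_k$ maps these projections to the chosen basis of $P_k\Gamma_{k-1}$. Consequently
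\[
\Phi(\Gamma_{k-1})\ge\Phi(\Gamma')\,\Phi(P_k\Gamma_{k-1})\ge\Phi(P_k\Gamma_{k-1}).
\]
The two displays give $1\le\Phi(\Gamma_K)\le q^Ka_1\cdots a_K$. \qed

\subsection{Proof of Proposition~\ref{prop:outcome}}
Fix $i$, and write $\eta=\eta_{i-1}$, $s=s_{i-1}$ and $\tau=\eta/n^3$. Then $s\ge2\rho$ and $\tau<\sigma$. Split the noise as $A=A^\circ+\tau G$, where $G$ is a standard Gaussian matrix independent of $A^\circ$. Condition on $A^\circ,b,c$, and let $f^\circ$ be the objective with $A^\circ$ in place of $A$. Let $\cE'$ be the event that all entries of $G$ are at most $n$ in absolute value. It fails with probability $O(n^{-3})$, and it implies $\|\tau G\|_1\le\eta/4$.

We construct a procedure, called the decoder, that reproduces a scan from a short advice string while observing only part of $G$. We then take a union bound over the advice.

\medskip\noindent\emph{Step 1: short lists.}
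For $v\in X\cup Y$, let $\mathcal L(v)$ be the set of $(\eta/4)$-optimal responses to $v$ under $f^\circ$. This set does not depend on $G$. On $\cE'$, replacing $f^\circ$ by $f$ changes the difference of any two objective values by at most $\eta/4$. Hence
\[
\BR(v)\in\mathcal L(v)\subseteq S_\eta(v).
\]
If $v$ is light, it is not $(i-1)$-heavy, and (F2) gives $|\mathcal L(v)|\le n^s$ on $\cE'$.

\medskip\noindent\emph{Step 2: the decoder.}
The decoder knows $f^\circ$ and maintains its own $U$, $W$ and $\mathcal D$. When it opens $x\in X$ it observes $Gx$, and when it opens $y\in Y$ it observes $G^\top y$.

A \emph{hint} is an integer in $\{1,\ldots,n^s\}$. From a point $v$ and a hint, the decoder computes a successor of $v$ as follows. If $v$ lies in the subspace of its block, the decoder knows $Av$ or $A^\top v$ and computes $\BR(v)$ exactly. Otherwise it takes the element of $\mathcal L(v)$ whose lexicographic rank is the hint.

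The advice starts with a point $v_0$, a symbol in $\{0,\ldots,J\}$, and a hint. A nonzero symbol instructs the decoder to open $v_0$ with that type. The hint then yields $v_1$, and hence $e_0$ and $Z_0$.

From this point on, the decoder knows the current graph $\mathcal G$. Let $C$ be the set of endpoints of the lexicographically first maximal matching in $\mathcal G$. Then $|C|\le2\mu$, and $C$ meets every edge of $\mathcal G$. The rest of the advice consists of $3r^2$ entries. Each entry contains an index into the current $C$, a bit, a label in $\{1,\ldots,J+1\}$, and two hints. The decoder processes an entry as follows.
\begin{enumerate}
\item It takes the indexed point of $C$. If the bit is $1$, it replaces this point by its successor, using the first hint. Call the result $v$.
\item If the label is at most $J$, it opens $v$ and treats the label as the type.
\item If the label is $J+1$, it computes a successor of $v$ with the second hint. This gives a pair $e=(x,y)$, and the decoder records $yx^\top-Z_0$.
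\end{enumerate}
It halts by the stopping rule of the scan. It aborts if an index or hint is out of range, if a point to be opened already lies in its subspace, or if a matrix to be recorded already lies in $\cV$.

On $\cE'$, the scan of any slow run is reproduced by some advice. To see this, suppose that the decoder has reproduced all actions before an action at time $t\ge1$. By~\eqref{eq:inv}, $e_{t-1}$ is an edge of $\mathcal G$, so $C$ contains $v_t$ or $v_{t-1}$. In the second case, $v_{t-1}$ is light or lies in its subspace, so by Step~1 some hint yields $v_t$. If the action is a recording, then $v_t$ is also light or in its subspace, so some hint yields $v_{t+1}$. The same reasoning gives $v_1$ at the start. There are at most $\rho+r^2\le3r^2$ actions, so the entries suffice.

We now count the advice strings. Since $n\ge2$, we have $2\mu\le n^{10\rho}$ and $2(J+1)\le n^{2\rho}$. Each entry thus has at most $n^{12\rho+2s}\le n^{8s}$ values. The initial part has at most $2^{r^3}(J+1)n^s\le n^{3sr^2}$ values. Hence
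\begin{equation}\label{eq:advice}
\text{there are at most }n^{27sr^2}\text{ advice strings.}
\end{equation}

\noindent\emph{Step 3: denominators.}
Fix any advice string. The decoder makes at most $\rho$ openings, so $\dim U+\dim W\le\rho$ at all times. Let the columns of $E$ be the opened points of $X$. The projector onto $U^\perp$ is $P_{U^\perp}=I-E(E^\top E)^{-1}E^\top$. It becomes integral after multiplication by the positive integer $\det(E^\top E)$, which is at most $n^{\dim U}$ by Hadamard's inequality. The same holds for $W$. This has two consequences.
\begin{itemize}
\item[(a)] A binary point outside the subspace of its block is at distance at least $n^{-\rho}$ from it.
\item[(b)] The projector $D\mapsto P_{W^\perp}DP_{U^\perp}$ onto $\cB(U,W)^\perp$ becomes integral after multiplication by a positive integer that is at most $n^\rho$.
\end{itemize}
In the next two steps the advice remains fixed, and we do not condition on $\cE'$.

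\medskip\noindent\emph{Step 4: outcomes $i\le J$.}
Say that the decoder \emph{succeeds} if it makes $r$ openings labeled $i$ and all of these points are $i$-heavy for $f$. Consider one such opening, say of $x\in X$. The point $x$ is determined by the past observations, which span $\cB(U,W)$. By (F3), conditionally on these observations,
\[
Gx=\text{a known vector}+\dist(x,U)\,\zeta ,
\]
where $\zeta$ is a standard Gaussian on $W^\perp$. Whether $x$ is $i$-heavy is determined by $Gx$, and $\dim W\le\rho\le s_i/2$. By Lemma~\ref{lem:ties} and (a), the conditional probability that $x$ is $i$-heavy is at most
\[
\big(12n^{3+\rho}\eta_i/\tau\big)^{s_i/2}=\big(12n^{6+\rho}\lambda\big)^{s/4}\le n^{-114\rho s/4}.
\]
The case of a point of $Y$ is symmetric. Multiplying over the $r$ openings and using $\rho\ge r$, the decoder succeeds with probability at most $n^{-28.5sr^2}$.

\medskip\noindent\emph{Step 5: outcome $i=J+1$.}
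Now $s=2\rho$. Let the decoder also observe $\langle G,D_k\rangle$ when it records its $k$-th matrix $D_k$. It makes no use of this value. Call the recording a \emph{hit} if its pair $e$ satisfies $f(e)-f(e_0)\in[-\delta,0]$. Say that the decoder \emph{succeeds} if it makes $K=r^2$ recordings and all of them are hits.

We have $f(e)-f(e_0)=f^\circ(e)-f^\circ(e_0)-\tau\langle G,D_k\rangle$. So a hit means that $\langle G,D_k\rangle$ lies in a known interval of length $\delta/\tau$. Just before the recording, the observations span $\cV$. By (F3), $\langle G,D_k\rangle$ is then conditionally Gaussian with standard deviation $a_k=\dist(D_k,\cV)>0$. The conditional probability of a hit is therefore at most $\delta/(\tau a_k)$.

Define $R_k=\prod_{l\le k}(\tau a_l/\delta)$ if the first $k$ recordings occur and are hits, and $R_k=0$ otherwise. The conditional bound gives $\mathbb ER_k\le\mathbb ER_{k-1}$, so $\mathbb ER_K\le1$. On success, Lemma~\ref{lem:det} and (b) give $R_K\ge(\tau n^{-\rho}/\delta)^K$. By Markov's inequality, the decoder succeeds with probability at most
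\[
(n^\rho\delta/\tau)^{r^2}=(n^{3+\rho}\lambda)^{r^2}\le n^{-121\rho r^2}\le n^{-28.5sr^2}.
\]

\noindent\emph{Step 6: union bound.}
If $\cE'$ holds and some slow run has outcome $i$, then by Step~2 the decoder succeeds for some advice. By~\eqref{eq:advice} and Steps~4 and~5, this has probability at most $n^{-1.5sr^2}\le n^{-3}$. Adding the failure probability of $\cE'$ proves the proposition. \qed

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:flat}}
\paragraph{Cases $j=0,1$.} Order $\Omega$ so that the numbers $u_t=\omega_t^\top B$ increase with $t=1,\ldots,2^r$. Let $\xi_t=t2^{-r}$, and use the path $\omega_1,\xi_1,\omega_2,\xi_2,\ldots$. Define
\[
\pi(\omega_1)=0,\qquad \pi(\omega_{t+1})=\pi(\omega_t)+\xi_t(u_{t+1}-u_t),\qquad \pi(\xi_t)=\xi_tu_t-\pi(\omega_t).
\]
Then $|\pi|\le2\|B\|_1\le1/n$. For fixed $t$, the function $\phi(k)=\pi(\xi_t)+\pi(\omega_k)-u_k\xi_t$ satisfies
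\[
\phi(t)=0,\qquad \phi(k+1)-\phi(k)=(\xi_k-\xi_t)(u_{k+1}-u_k).
\]
So $\phi$ vanishes at $k=t$ and $k=t+1$, and is at least $2^{-r}\Delta=\gamma$ elsewhere.

\paragraph{Case $j=2$.} Use the path $\mathcal P_r$. By induction, two of its vertices are at Hamming distance $1$ exactly when they are consecutive. Non-consecutive vertices of opposite parity are therefore at distance at least $3$.

We claim that, on the edges $\{\xi,\omega\}$ of $\mathcal P_r$, each monomial $\omega_a\xi_{a'}$ equals a function of $\xi$ plus a function of $\omega$, both with values in $[-1,1]$. Say that coordinates $2k-1$ and $2k$ have level $k$. A coordinate of level $k$ is flipped by exactly one edge of $\mathcal P_k$. The edges of $\mathcal P_r$ that flip it are copies of this edge, with $00$ or $11$ at every higher level. There are three cases.
\begin{itemize}
\item Suppose that $a\ne a'$ and the level of $a$ is at most that of $a'$. Coordinate $a$ then has a fixed value $\kappa\in\{0,1\}$ on all edges that flip $a'$. Hence $(\omega_a-\kappa)(\xi_{a'}-\omega_{a'})=0$ on every edge, and so
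\[
\omega_a\xi_{a'}=\kappa\xi_{a'}+(\omega_a-\kappa)\omega_{a'} .
\]
\item If the level of $a$ exceeds that of $a'$, the same argument applies with the roles exchanged.
\item Suppose that $a=a'$. On all edges that flip $a$, the endpoint with a $1$ in coordinate $a$ has the same parity. Hence $\omega_a\xi_a=\xi_a$ on every edge, or $\omega_a\xi_a=\omega_a$ on every edge.
\end{itemize}
This proves the claim.

Write $B=n^{-2}I+E$. By the claim and linearity, there are functions $\alpha,\beta$, bounded in absolute value by $\|E\|_1\le n^{-3}$, such that $\omega^\top E\xi=\alpha(\xi)+\beta(\omega)$ on every edge. Set
\[
\pi(\xi)=\frac{\|\xi\|^2-1}{2n^2}+\alpha(\xi),\qquad \pi(\omega)=\frac{\|\omega\|^2}{2n^2}+\beta(\omega).
\]
Then $|\pi|\le1/n$, and
\[
\pi(\xi)+\pi(\omega)-\omega^\top B\xi=\frac{\|\xi-\omega\|^2-1}{2n^2}+\alpha(\xi)+\beta(\omega)-\omega^\top E\xi .
\]
This is zero on the edges and at least $n^{-2}-3n^{-3}\ge\gamma$ elsewhere. \qed

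\subsection{Proof of Theorem~\ref{thm:lower}}
Let $r=\lfloor c_0n^{1/(1+j)}\rfloor$ and $\theta=\gamma2^{-r-3}$.

\medskip\noindent\emph{Step 1: guesses.}
A \emph{guess} is a triple $(\hat B,\hat b,\hat c)\in\R^{q\times p}\times\R^q\times\R^p$ such that the entries of $\hat B-\bar B$, $\hat b$ and $\hat c$ are multiples of $\theta/(4n)$ in $[-1,1]$. It is \emph{valid} if $\hat B$ is admissible and $\|\hat b\|_1+\|\hat c\|_1\le n^{-3}$.

A guess has $pq+p+q=O(r^j)$ entries, and for large $n$ each takes $O(r)$ bits. So guesses can be encoded injectively by strings of $H=O(r^{1+j})$ bits, with an absolute implied constant. Choose $c_0$ small enough that $pq+p+q\le H\le n/8$ and $\theta\ge2^{-n}$ for large $n$.

For each valid guess, fix a flat path $(w_t),\pi$ for $\hat B$ as in Lemma~\ref{lem:flat}, and put $\pi'(w_t)=\pi(w_t)-\theta t$. The path has at most $2^{r+1}$ vertices, so $\theta t\le\gamma/4$.

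\medskip\noindent\emph{Step 2: the instance.}
Let $D=\lfloor(n-p-q)/2\rfloor\ge n/4$, and set
\[
X=\{0,1\}^D\times\Xi,\qquad Y=\{0,1\}^D\times\Omega,\qquad \ell(z,\xi)=(z,\bar B\xi).
\]
If necessary, add one coordinate fixed at zero so that the dimension is exactly $n$. Fix a map $\chi:\{0,1\}^D\to\{0,1\}^H$, to be chosen in Step~4. If $\chi(z)$ encodes a valid guess, use that guess to define
\[
g(z,\xi)=\tfrac12\|z\|^2+\pi'(\xi)+\langle\hat c,\xi\rangle,\qquad h(z,\omega)=\tfrac12\|z\|^2+\pi'(\omega)+\langle\hat b,\omega\rangle .
\]
Otherwise let $g(z,\xi)=h(z,\omega)=\frac12\|z\|^2$. Uniformly on $X\times Y$,
\[
\bar f\big((z,\xi),(z',\omega)\big)=\tfrac12\|z-z'\|^2+O(1/n).
\]
We may thus take $M=L=n$. By~\eqref{eq:noise}, the same estimate holds for $f$ on $\cE$. So for large $n$, every best response copies the memory of its argument.

\medskip\noindent\emph{Step 3: a correct guess gives a long run.}
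When both memories equal $z$, we have
\[
\langle y,\ell(x)+Ax+b\rangle+\langle c,x\rangle=\omega^\top B\xi+\langle b_z,\omega\rangle+\langle c_z,\xi\rangle+\text{const},
\]
where the constant does not depend on $\xi$ or $\omega$. Here $B-\bar B$ is the active block of $A$, and each entry of $b_z$ and $c_z$ is a sum of other noise entries. No noise entry is used twice. On $\cE$, \eqref{eq:noise} therefore gives
\[
\|B-\bar B\|_1+\|b_z\|_1+\|c_z\|_1\le n^{-3}.
\]
Round all entries of $B-\bar B$, $b_z$ and $c_z$ toward zero to multiples of $\theta/(4n)$. Let $\chi^*(z)$ be the code of the resulting guess. The total rounding error is at most $\theta/4$.

For $j=2$ this guess is valid. For $j\le1$ and $\omega\ne\omega'$, the difference $(\omega-\omega')^\top B$ is Gaussian with standard deviation at least $\sigma2^{-r}$. It is smaller than $2\Delta$ in absolute value with probability at most $2\cdot2^{-3r}$. A union bound over the pairs shows that, except with probability $2^{-r}$, all differences are at least $2\Delta$ before rounding, and hence at least $\Delta$ after it. So in each case there is an event $\cE^*\subseteq\cE$ of high probability on which $\chi^*(z)$ is valid for every $z$.

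Suppose that $\cE^*$ holds and $\chi(z)=\chi^*(z)$ for some $z$. On pairs with memory $z$, the function $f$ equals
\[
\text{const}+\pi'(\xi)+\pi'(\omega)-\omega^\top\hat B\xi
\]
up to an error of at most $\theta/4$. For this expression, the response $w_{t+1}$ to $w_t$ is better than $w_{t-1}$ by $2\theta$. It is better than every other response by at least $3\gamma/4\ge2\theta$. Hence the run from $(z,w_0)$ follows the entire path, and each step decreases $f$ by more than $\theta$. The path has at least $2^{r+1}-1$ vertices, so
\[
T_{2^{-n}}\ge2^{r+1}-3\ge2^r .
\]

\noindent\emph{Step 4: a correct guess exists.}
The map $\chi^*$ and the event $\cE^*$ depend on the noise but not on $\chi$. Let $\chi$ be a uniformly random affine map from $\mathbb F_2^D$ to $\mathbb F_2^H$. For fixed noise in $\cE^*$, the $2^D$ events $\chi(z)=\chi^*(z)$ are pairwise independent, and each has probability $2^{-H}$. By Chebyshev's inequality, the probability that none occurs is at most $2^{H-D}\le2^{-n/8}$.

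By averaging, there is a fixed $\chi$ for which the probability, over the noise, that $\cE^*$ holds and no $z$ has $\chi(z)=\chi^*(z)$ is at most $2^{-n/8}$. This $\chi$ defines the required instance. \qed

\end{document}
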